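\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sw}{\mathsf{T}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\dv}{\operatorname{div}_\pi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\title{The minimax warm-start mixing time of lifted first order Metropolis--Hastings algorithms on strongly log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

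\begin{document}

\maketitle

\begin{abstract}
We determine how much a first order Metropolis--Hastings algorithm can gain from non-reversibility. The algorithms considered carry an arbitrary auxiliary variable, whose equilibrium law given the position depends on the target only through the current gradient. Each change of position is a Metropolis--Hastings step, decided by a fresh coin, whose proposal and proposal ratio use the target only through its gradient at the current and proposed points. The class contains the first order locally-balanced algorithms, guided walks and one-step generalized Hamiltonian Monte Carlo. We consider smooth strongly log-concave targets in dimension $n\geq10$ with unknown mode, $1$-Lipschitz gradient, condition number at most $\kappa\geq2$, and a Hessian that is $M$-Lipschitz in Frobenius norm, where $1\leq M\leq\infty$. We show that the minimax number of iterations needed to reach a fixed total variation accuracy from a warm start is of order
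\[
\min\{\kappa n^{1/2},\ \kappa^{3/4}n^{1/4}M^{1/2}\},
\]
up to a logarithmic factor that is absent when $M$ is bounded. Thus with no condition on the Hessian beyond the curvature bounds, the reversible Metropolis-adjusted Langevin algorithm is optimal in the whole class up to logarithms. For bounded $M$ the optimal order is $\kappa^{3/4}n^{1/4}$, and it is attained by a leapfrog scheme with momentum flips. In neither case can any member of the class achieve square root dependence on $\kappa$.
\end{abstract}

\section{Introduction}

There are two standard ways to improve a gradient-based Metropolis--Hastings algorithm without making its iterations more expensive. One is to change the shape of the proposal. The other is to give up reversibility, by adding a variable that remembers the direction of travel. For each of them it is useful to know how large a gain is available before searching for a good design.

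Vogrinc, Livingstone and Zanella \cite{vlz} answer this question for the first order locally-balanced proposals of \cite{lz}. On regular $n$-dimensional product targets these share the $n^{-1/3}$ scaling of the Metropolis-adjusted Langevin algorithm \cite{rr}, apart from degenerate cases. The noise distribution and the balancing function affect only a constant. Proposition~5 of \cite{vlz} limits even this constant, because the log-Metropolis--Hastings ratio contains a third derivative term that the proposal cannot in general cancel. The same paper suggests that bi-modal noise helps by making the chain less diffusive, and draws a comparison with Hamiltonian and non-reversible methods. This raises the question of what the term that cannot be cancelled costs once the chain is allowed a memory.

General theory leaves room for a large gain. Lifting a reversible chain to a bigger space can reduce its mixing time to about the square root, and no further \cite{dhn,clp,el}. In continuous time, kinetic Langevin and randomized Hamiltonian dynamics attain this limit on strongly log-concave targets, replacing the condition number $\kappa$ by $\kappa^{1/2}$ \cite{clw,lw}. The Metropolis-adjusted Langevin algorithm needs about $\kappa n^{1/2}$ iterations from a warm start when the gradient is only assumed to be Lipschitz \cite{chewi,wsc}. One might therefore hope for a lifted version that needs $\kappa^{1/2}n^{1/4}$ iterations, and perhaps $\kappa^{1/2}n^{1/6}$ on smoother targets.

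For particular schemes it is well known that rejections get in the way. In the algorithm of Horowitz \cite{horowitz} each rejection reverses the momentum, and this has motivated several analyses and remedies \cite{kp,neal,malt}. Bou-Rabee has recently obtained square root dependence on $\kappa$, under additional regularity, for Metropolis-adjusted samplers that use a persistent accept/reject variable or long trajectories \cite{br1,br2}, and has proved that standard splittings of kinetic Langevin dynamics do not accelerate \cite{br3}. Comparisons between lifted chains and their reversible counterparts appear in \cite{al,lzl}. The mixing time lower bounds in \cite{wsc,lst,br3} each concern a specified proposal or integrator. They do not exclude a better auxiliary variable, noise distribution or step size schedule. To our knowledge the best rate over all such choices has not been determined.

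Here we find this rate for strongly log-concave targets, from a warm start and at fixed accuracy. Section~\ref{sec:class} defines the class of algorithms. Its essential restrictions are that the target enters the design only through the gradient at the two ends of a proposed move, and that each move is accepted or rejected with a fresh coin. Let the gradient be $1$-Lipschitz and the Hessian be $M$-Lipschitz in Frobenius norm, with $n\geq10$, $\kappa\geq2$ and $1\leq M\leq\infty$, and suppose that the algorithm is not told the mode or the principal axes of the target. In Section~\ref{sec:lower} we prove that every member of the class needs order
\[
T_*=\min\{\kappa n^{1/2},\ \kappa^{3/4}n^{1/4}M^{1/2}\}
\]
iterations on some such target, up to a logarithmic factor that disappears for bounded $M$. In Section~\ref{sec:upper} we prove that a simple member of the class needs $\mathcal O(T_*)$ iterations on all of them, with no product assumption. Section~\ref{sec:discussion} discusses the implications for design, and the longer proofs are in the appendices.

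Several of our tools are adapted from earlier work. The lower bound uses a forward--backward martingale decomposition in the spirit of \cite{lyz,npss}. We apply it to the accept/reject coin alone, so the chain need not be reversible. Oscillating perturbations of a Gaussian were used against the Langevin proposal in \cite{chewi,lst,wsc}, and random rough targets in \cite{vk}. Our perturbations are chosen to be invisible to every first order proposal at once. The upper bound uses the Poisson equation and Bochner's identity as in $L^2$ hypocoercivity \cite{dms,clw,lw}. It compares the leapfrog map with the exact flow as in \cite{wsc} and in \cite{cg}, where the Frobenius condition yields $n^{1/4}$ dependence for multi-step Hamiltonian Monte Carlo.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

\section{Lifted Metropolis--Hastings algorithms}
\label{sec:class}

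\subsection{General framework}

Let $\pi(dx)\propto e^{\phi(x)}dx$ on $\R^n$, let $\mathbb V$ be a standard Borel space, and let $\Pi(dx,dv)=\pi(dx)\mu_x(dv)$ be a probability measure on $\R^n\times\mathbb V$. We write $z=(x,v)$ for the current state and $z'=(y,w)$ for a proposal. Given a proposal kernel $Q$, put
\[
\Gamma(dz,dz')=\Pi(dz)Q(z,dz'),
\]
and let a superscript $\sw$ denote interchange of $z$ and $z'$. The \emph{log-Metropolis--Hastings ratio} is the function $\rho$, with values in $[-\infty,\infty)$, for which $e^\rho\Gamma$ is the part of $\Gamma^\sw$ that is absolutely continuous with respect to $\Gamma$. An \emph{acceptance function} is a measurable $\alpha(z,z')\in[0,1]$ for which the measure $\alpha\Gamma$ is symmetric. The usual choice is $\min(1,e^\rho)$ \cite{tierney}. Barker's rule and lazy versions also qualify.

\begin{definition}\label{def:lifted}
A \emph{lifted Metropolis--Hastings algorithm} generates $Z_k=(X_k,V_k)$ from $Z_{k-1}$ in two stages.
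\begin{enumerate}[(a)]
\item Draw a proposal from a kernel $Q_k$. Using an independent coin, move to it with probability given by an acceptance function $\alpha_k$, and otherwise stay.
\item Apply a Markov kernel $F_k$ that preserves $\Pi$ and does not change $x$.
\end{enumerate}
\end{definition}

The kernels may vary with $k$, and neither $F_k$ nor the combined transition has to be reversible. We write $\Gamma_k$ and $\rho_k$ for the objects associated with $Q_k$.

\subsection{First order algorithms}

Write $\hat x=(x,\nabla\phi(x))$ for the first order information at $x$.

\begin{definition}\label{def:first}
A lifted Metropolis--Hastings algorithm, defined for each $\phi$ in some class, is \emph{first order} if there are Markov kernels $\mu,Q_k^1,Q_k^2$ and measurable functions $\lambda_k$, none of which depends on $\phi$, such that
\begin{gather*}
\mu_x(dv)=\mu(\hat x;dv),\qquad Q_k(z,dz')=Q^1_k(\hat x,v;dy)\,Q_k^2(\hat x,v,\hat y;dw),\\
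\rho_k(z,z')=\phi(y)-\phi(x)+\lambda_k(\hat x,v,\hat y,w).
\end{gather*}
\end{definition}

The last condition says that the Hastings correction can be computed from the two gradients. We assume no densities, moments, locality, symmetry or product structure for the proposal. The kernels $F_k$ may depend on the whole function $\phi$ in any way.

\begin{example}
If $\mathbb V$ is a single point, the class contains the random walk Metropolis and the Langevin, Barker, bi-modal Barker and three point algorithms of \cite{lz,vlz}. Any step size schedule fixed in advance is allowed.
\end{example}

\begin{example}\label{ex:leap}
Let $\mu=N(0,I)$ and consider the leapfrog step
\begin{equation}\label{eq:leap}
y=x+hv+\frac{h^2}{2}\nabla\phi(x),\qquad w=v+\frac h2\{\nabla\phi(x)+\nabla\phi(y)\}.
\end{equation}
The map $(x,v)\mapsto(y,-w)$ is a volume preserving involution, so proposing $(y,-w)$ is first order with $\lambda=(|v|^2-|w|^2)/2$. If $F_k$ negates and partially refreshes $v$, we obtain the algorithm of \cite{horowitz}. Other symmetric momentum distributions fit in the same way, as does the guided walk of \cite{gustafson}.
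\end{example}

The definition does not cover several integrator steps per accept/reject decision, gradients taken at intermediate points, delayed rejection, the persistent uniform variable of \cite{neal}, or adaptive learning of a preconditioner.

\subsection{Targets and mixing times}

For $\kappa\geq2$ and $M\in[1,\infty]$, let $\cF(n,\kappa,M)$ be the set of infinitely differentiable $\phi:\R^n\to\R$ such that, for all $x$ and $y$,
\[
\kappa^{-1}I\preceq-\nabla^2\phi(x)\preceq I,\qquad \|\nabla^2\phi(x)-\nabla^2\phi(y)\|_{\mathrm F}\leq M|x-y|.
\]
The second condition is dropped when $M=\infty$. The set is closed under rotations and translations.

For an algorithm $\mathcal A$, let $\tmix(\mathcal A,\phi)$ be the least $t$ such that $\|\mathrm{Law}(X_t)-\pi\|_{\mathrm{TV}}\leq1/4$ whenever $\mathrm{Law}(X_0)\leq2\pi$ and $V_0\sim\mu_{X_0}$. The minimax mixing time is
\[
\mathcal T(n,\kappa,M)=\inf_{\mathcal A}\ \sup_{\phi\in\cF(n,\kappa,M)}\tmix(\mathcal A,\phi).
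\]
The infimum is over first order lifted algorithms, which may depend on $n$, $\kappa$ and $M$. We shall use the notation
\begin{equation}\label{eq:scales}
M_*=\min\{M,(\kappa n)^{1/2}\},\qquad h_*=(M_*^2\kappa n)^{-1/4},\qquad T_*=\kappa^{1/2}/h_* .
\end{equation}
This agrees with the formula for $T_*$ in the introduction.

\section{A universal lower bound on the mixing time}
\label{sec:lower}

\subsection{Rejections limit persistence}

The one-step expected squared jump distance cannot measure the benefit of lifting, since it does not involve $F_k$. We use the squared distance covered in many steps instead. It can still be bounded by one-step quantities, whatever $F_k$ is.

\begin{theorem}\label{thm:disp}
Start any lifted Metropolis--Hastings algorithm from $\Pi$, and let $f\in L^2(\pi)$. For all integers $1\leq t\leq T$,
\begin{equation}\label{eq:disp}
\E\left[\{f(X_t)-f(X_0)\}^2\right]\leq 3\sum_{k=1}^T\int\frac{e^{\rho_k/2}\,\{f(y)-f(x)\}^2}{|\rho_k|+1/T}\,d\Gamma_k ,
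\end{equation}
where the integrand is zero when $\rho_k=-\infty$.
\end{theorem}

When $\rho_k=0$ the bound grows like $T^2$, as it must for ballistic motion. Otherwise it says that a move can keep its direction for only about $1/|\rho_k|$ iterations, however the auxiliary variable is constructed.

\subsection{Targets on which the ratio cannot be made small}

A first order proposal sees the gradient at both ends of a move, but this does not determine $\phi(y)-\phi(x)$. The next result turns that uncertainty into a bound on the right-hand side of \eqref{eq:disp}.

\begin{proposition}\label{prop:hard}
Let $n\geq10$, $\kappa\geq2$ and $1\leq M\leq(\kappa n)^{1/2}$. There is a random pair $(\phi,f)$, where $\phi\in\cF(n,\kappa,M)$ and $f$ is an affine function with law $N(0,1)$ under $\pi$, with the following property. For every first order choice of $\mu$ and $Q$, and every $1\leq T\leq T_*$,
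\begin{equation}\label{eq:hard}
\E\int\frac{e^{\rho/2}\,\{f(y)-f(x)\}^2}{|\rho|+1/T}\,d\Gamma\leq \frac{C(1+\log M)^{5/2}}{T_*}.
\end{equation}
\end{proposition}

The target is a randomly rotated and translated product with one Gaussian coordinate of variance $\kappa$. The following heuristic explains the exponents. The rotation hides the long direction, so a step of size $h$ along it requires steps of size about $h$ in the other coordinates. Perturbations of those coordinates then make $|\rho|$ of order at least $\varepsilon(h)=n^{1/2}\min(Mh^3,h^2)$. Travelling a distance $\kappa^{1/2}$ takes at least $\kappa^{1/2}/h$ iterations, and by Theorem~\ref{thm:disp} also at least $\kappa\varepsilon(h)/h^2$. The two requirements balance at $h=h_*$. The proof handles arbitrary mixtures of step sizes and directions.

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $n\geq10$, $\kappa\geq2$ and $M\in[1,\infty]$. For every first order lifted Metropolis--Hastings algorithm $\mathcal A$ there is a $\phi\in\cF(n,\kappa,M)$ such that
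\[
\tmix(\mathcal A,\phi)\geq \frac{c\,T_*}{(1+\log M_*)^{5/2}} .
\]
\end{theorem}

\begin{proof}
Let $T$ be the integer part of the right-hand side. Apply Proposition~\ref{prop:hard}, with $M_*$ in place of $M$, to $Q_1,\dots,Q_T$ and add the bounds. Some realization of $(\phi,f)$ gives a sum no larger than the mean. If $c$ is small enough, Theorem~\ref{thm:disp} shows that for this realization the stationary chain satisfies
\begin{equation}\label{eq:stuck}
\E\left[\{f(X_t)-f(X_0)\}^2\right]\leq1/2000\qquad(0\leq t\leq T).
\end{equation}
Now start from $\pi(\cdot\mid f>0)$, which is at most $2\pi$. By Markov's inequality the probability that $f(X_t)\leq0$ is at most $2\{\pi(0<f\leq1/10)+100/2000\}\leq0.18$. Since $\pi(f\leq0)=1/2$, we have $\tmix\geq T+1$.
\end{proof}

\begin{remark}
By \eqref{eq:stuck}, the average of $f(X_0),\dots,f(X_T)$ has variance at least $0.9$ in stationarity, so the bound applies to ergodic averages too. Further smoothness does not help. When $M=1$, each derivative of order two or more of the one-dimensional log-densities in our construction is bounded uniformly in $n$ and $\kappa$.
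\end{remark}

\section{Optimal choices among the class of lifted algorithms}
\label{sec:upper}

\subsection{Targets with a Lipschitz gradient}

Theorem~1 of \cite{wsc} implies that the $1/2$-lazy Metropolis-adjusted Langevin algorithm, with a step size depending only on $n$ and $\kappa$, has $\tmix\leq C\kappa n^{1/2}\log^3(\kappa n)$ on $\cF(n,\kappa,\infty)$. Combining this with Theorem~\ref{thm:lower} gives the following.

\begin{corollary}\label{cor:mala}
For $n\geq10$ and $\kappa\geq2$, every first order lifted algorithm has worst-case mixing time at least $c\kappa n^{1/2}/\log^{5/2}(\kappa n)$ on $\cF(n,\kappa,\infty)$. The lazy Metropolis-adjusted Langevin algorithm is therefore minimax optimal in the class up to a power of $\log(\kappa n)$.
\end{corollary}

\subsection{An algorithm that attains the bound for every $M$}

When $M$ is bounded, the lower bound is smaller, and momentum is enough to attain it. Fix $\delta\in(0,1]$ and set
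\[
h=\delta h_*,\qquad J=\lceil4\kappa^{1/2}/h\rceil\leq5T_*/\delta .
\]
Algorithm~\ref{alg} is a version of the scheme in \cite{horowitz} that refreshes the momentum completely after a random number of steps.

\begin{algorithm}
\caption{One block of $J$ iterations.}\label{alg}
\begin{tabbing}
\qquad Require: current position $x$\\
\qquad Draw $v\sim N(0,I)$\\
\qquad Set $\ell\leftarrow0$ with probability $1/2$, and otherwise draw $\ell$ uniformly from $\{1,\dots,J\}$\\
\qquad For $j=1$ to $\ell$\\
\qquad\qquad Compute $(y,w)$ from \eqref{eq:leap} and set $\rho\leftarrow\phi(y)-\phi(x)+(|v|^2-|w|^2)/2$\\
\qquad\qquad Set $(x,v)\leftarrow(y,w)$ with probability $\min(1,e^\rho)$, and $(x,v)\leftarrow(x,-v)$ otherwise\\
\qquad Stay idle for $J-\ell$ iterations and output $x$
\end{tabbing}
\end{algorithm}

Repeating the block gives a first order lifted algorithm with auxiliary variable $(v,\ell)$. In iteration $j$ of a block it uses the proposal of Example~\ref{ex:leap} if $j\leq\ell$, and proposes the current state otherwise. The kernel $F_k$ negates $v$, except at the end of a block, where it redraws $(v,\ell)$. The idle iterations only serve to give all blocks the same length.

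\begin{theorem}\label{thm:upper}
Let $n\geq1$, $\kappa\geq2$, $M\in[1,\infty]$ and $\phi\in\cF(n,\kappa,M)$. If $\mathrm{Law}(X_0)\leq\Lambda\pi$, then after $k$ blocks of Algorithm~\ref{alg}
\[
\|\mathrm{Law}(X_{kJ})-\pi\|_{\mathrm{TV}}\leq\Lambda\,(e^{-ck}+C\delta).
\]
\end{theorem}

The chain preserves $\pi$ exactly, and the term $C\delta$ comes from our method of proof. Taking $\Lambda=2$ and suitable universal values of $k$ and $\delta$, we obtain the main result.

\begin{corollary}\label{cor:main}
For $n\geq10$, $\kappa\geq2$ and $M\in[1,\infty]$,
\[
\frac{c\,T_*}{(1+\log M_*)^{5/2}}\leq\mathcal T(n,\kappa,M)\leq C\,T_*,\qquad T_*=\min\{\kappa n^{1/2},\ \kappa^{3/4}n^{1/4}M^{1/2}\}.
\]
In particular $\mathcal T(n,\kappa,1)$ lies between two universal multiples of $\kappa^{3/4}n^{1/4}$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

Corollary~\ref{cor:main} is a non-reversible, worst-case counterpart of the universality result in \cite{vlz}. For bounded $M$, no choice of momentum distribution, balancing function, friction, bounce mechanism or step size schedule within the class improves on Algorithm~\ref{alg} by more than a constant factor. The dimension exponent is $1/4$, not the $1/6$ suggested by a square root speed-up, and the exponent of the condition number is $3/4$, not $1/2$. Under the curvature bounds alone, lifting changes neither exponent.

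These are limits of a type of algorithm, not of gradient-based sampling. The samplers in \cite{br1,br2} lie outside our class, and Theorem~\ref{thm:lower} shows that leaving the class is necessary for square root acceleration over $\cF(n,\kappa,M)$, already when $n=10$. General query algorithms can also have much better dimension dependence on well-conditioned targets \cite{openai}. For a designer, the conclusion is that larger gains require a change to the accept/reject mechanism or to the information used in a move, as in \cite{neal,malt}.

We do not know the correct logarithmic factor for large $M$. Theorem~\ref{thm:upper} has polynomial dependence on the accuracy and on $\Lambda$, and we have not shown that $T_*$ can be attained with logarithmic dependence on both for all $M$. Our lower bound also uses the fact that the algorithm is not given the mode. Finally, it would be interesting to optimize the constant in front of $\kappa^{3/4}n^{1/4}$, as \cite{vlz} do for the constant in the reversible case.

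\appendix

\section{Proofs}

\subsection{Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:disp}]
Put $\eta=1/T$, $\xi(z,z')=f(y)-f(x)$ and $r_k=2-\alpha_k-\alpha_k^\sw$. Then $\xi$ is antisymmetric, and $r_k$ is symmetric and non-negative. For $a\in\{0,1\}$ define
\[
m_k(z,z',a)=\frac{(a-\alpha_k)\,\xi}{r_k+\eta}.
\]
In iteration $k$, let $Z$, $Z'$ and $A$ be the current state, the proposal and the indicator of acceptance. Set $(Z^+,Z^-)=(Z',Z)$ if $A=1$ and $(Z^+,Z^-)=(Z,Z')$ if $A=0$, so that $Z^+$ is the state after stage (a). Because $\alpha_k\Gamma_k$ is symmetric, $(Z^+,Z^-,A)$ has the same law as $(Z,Z',A)$.

Let $U_k=m_k(Z,Z',A)$ and $U_k^*=m_k(Z^+,Z^-,A)$. Checking the two values of $A$ gives
\begin{equation}\label{eq:decomp}
f(X_k)-f(X_{k-1})=A\xi=U_k-U_k^*+\frac{\eta A\xi}{r_k+\eta},
\end{equation}
where $\xi$ and $r_k$ are evaluated at $(Z,Z')$. By symmetry of $\alpha_k\Gamma_k$,
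\[
\E[U_k^2]=\E[(U_k^*)^2]=\int\frac{\alpha_k(1-\alpha_k)\xi^2}{(r_k+\eta)^2}\,d\Gamma_k=\frac12\int\frac{\alpha_kr_k\xi^2}{(r_k+\eta)^2}\,d\Gamma_k .
\]
This is finite, since both marginals of $\alpha_k\Gamma_k$ are at most $\Pi$.

The $U_k$ are martingale differences, hence orthogonal. The $U_k^*$ are also orthogonal. Indeed, $\E[U_k^*\mid Z^+]=0$ by the equality in law. For $l>k$, the conditional mean of $U_l^*$ given everything up to the end of stage (a) of iteration $k$ is a function of $Z^+$ alone, so $\E[U_k^*U_l^*]=0$.

Now sum \eqref{eq:decomp} over $k\leq t$. Use $(a+b)^2\leq\frac32a^2+3b^2$, with $a$ the difference of the two orthogonal sums, and apply the Cauchy--Schwarz inequality to the remaining sum. This gives
\[
\E\left[\{f(X_t)-f(X_0)\}^2\right]\leq\sum_{k=1}^T\int\frac{\alpha_k\xi^2\,(3r_k+3T\eta^2)}{(r_k+\eta)^2}\,d\Gamma_k=3\sum_{k=1}^T\int\frac{\alpha_k\xi^2}{r_k+\eta}\,d\Gamma_k .
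\]
Taking absolutely continuous parts in $\alpha_k\Gamma_k=\alpha_k^\sw\Gamma_k^\sw$ shows that $\alpha_k=\alpha_k^\sw e^{\rho_k}$ almost everywhere. Hence $\alpha_k\leq e^{(\rho_k-|\rho_k|)/2}$ and $r_k\geq1-e^{-|\rho_k|}$, so that
\[
\frac{\alpha_k}{r_k+\eta}\leq\frac{e^{\rho_k/2}}{2\sinh(|\rho_k|/2)+\eta}\leq\frac{e^{\rho_k/2}}{|\rho_k|+\eta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
\emph{Step 1: the targets.}
Let $N=n-1$ and $K=1+\lfloor\log_2M\rfloor$. Write vectors in $\R^n$ as $u=(u_0,\bar u)$ with $\bar u=(u_1,\dots,u_N)$. Define $\zeta$ by $\zeta''=\arctan$ and $\zeta(0)=\zeta'(0)=0$. Let $e_1,\dots,e_{2K+6}$ be the functions
\begin{equation}\label{eq:dict}
1,\quad t,\quad t^2,\quad \zeta(t),\quad\omega^{-2}\cos\omega t,\quad\omega^{-2}\sin\omega t\qquad(\omega=1,2,4,\dots,2^K).
\end{equation}
They satisfy $\sum_j|e_j''|\leq8K$ and $\sum_j|e_j'''|\leq8M$. For coefficients $\theta_{ij}\in[-1,1]$ set
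\[
\Phi_i(t)=-\frac38t^2+\frac1{32K}\sum_j\theta_{ij}e_j(t),\qquad\Phi_\theta(u)=-\frac{u_0^2}{2\kappa}+\sum_{i=1}^N\Phi_i(u_i).
\]
Then $-1\leq\Phi_i''\leq-1/2$, $|\Phi_i'''|\leq M$ and $|\Phi_i(0)|+|\Phi_i'(0)|\leq C$. For an orthogonal matrix $O$ and $m\in\R^n$, define
\[
u=O(x-m),\qquad\phi(x)=\Phi_\theta(u),\qquad f(x)=\kappa^{-1/2}u_0 .
\]
The Hessian of $\Phi_\theta$ is diagonal, so $\phi\in\cF(n,\kappa,M)$. Also $f$ is standard normal under $\pi$.

Let $p_1(t)\propto\exp\{-1/(1-t^2)\}$ be a probability density on $(-1,1)$, and let $p(\theta)=\prod_{ij}p_1(\theta_{ij})$. Take $\theta$, $O$ and $m$ to be independent. Give $\theta$ the density proportional to $p(\theta)\int e^{\Phi_\theta}$, give $O$ the Haar distribution, and give $m$ the density $\nu(m)\propto\exp\{-|m|/(\kappa n)^{1/2}\}$. Let $\PP$ be the joint law of $(\theta,O,m,z,z')$, where $(z,z')\sim\Gamma$ given the target.

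Each $\int e^{\Phi_i}$ lies between two universal constants. So under $\PP$ the row $\theta_i$ has density at most $C\prod_jp_1(\theta_{ij})$. Given $\theta$, the coordinates of $u$ are independent, and $u_1,\dots,u_N$ have densities at most $Ce^{-t^2/8}$. The function $\chi=-(\log p_1)''$ is positive and has all moments under $p_1$. Put
\[
\chi_i=\frac1K\sum_j\chi(\theta_{ij}),\qquad B(u)=\frac1N\sum_{i=1}^N(1+|u_i|)^{24},\qquad Y=B(u)+\frac1N\sum_{i=1}^N\chi_i^3 .
\]
By the inequalities of Minkowski and Jensen, each moment of $Y$ and of $\exp\{|u|/(\kappa n)^{1/2}\}$ is bounded by a constant depending only on its order.

Finally let $u'=O(y-m)$ and define
\[
d=u'-u,\qquad h=N^{-1/2}|\bar d|,\qquad\Upsilon=d_0^2/h^2,
\]
with $\Upsilon=0$ if $d=0$. Step 2 shows that almost surely $h=0$ only if $d=0$. Thus $\{f(y)-f(x)\}^2=\Upsilon h^2/\kappa$.

\medskip
\emph{Step 2: the proposal cannot aim at the long direction.} We claim that
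\begin{equation}\label{eq:aim}
\E[\Upsilon^2Y^4]\leq C .
\end{equation}
Let $G=\nabla\Phi_\theta(u)$, so that $g=\nabla\phi(x)=O^{-1}G$. Given $(\theta,u,O)$, the density of $x$ is
\[
\nu(x-O^{-1}u)\leq\exp\{|u|/(\kappa n)^{1/2}\}\,\nu(x).
\]
At the cost of this exponential factor we may therefore work under a law $\tilde\PP$ for which $x\sim\nu$, $O$ and $(\theta,u)$ are independent, and $(v,y)$ is generated from $(x,g)$ as before.

Under $\tilde\PP$, given $(\theta,u,x,g,y)$, the matrix $O$ is uniform among those with $Og=G$. Hence $d=O(y-x)$ is a multiple of $G$ plus a uniformly oriented vector orthogonal to $G$. We may thus realize $d$ as an element of the span of $G$ and $W$, where $W\sim N(0,I_n)$ is independent of $(\theta,u)$.

Put $W^\circ=W-G\,(\bar W\cdot\bar G)/|\bar G|^2$ and $\gamma=|G_0|/|\bar G|$. The vectors $\bar W^\circ$ and $\bar G$ are orthogonal. The Cauchy--Schwarz inequality therefore gives, for every $d$ in the span,
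\[
d_0^2\leq\left\{\gamma^2+\frac{(W_0^\circ)^2}{|\bar W^\circ|^2}\right\}|\bar d|^2 .
\]
Given $(\theta,u)$, the variable $W_0^\circ$ is $N(0,1+\gamma^2)$, and it is independent of $|\bar W^\circ|^2$, which is chi-squared with $N-1$ degrees of freedom. The inverse second moment of the latter is $1/\{(N-3)(N-5)\}$. It follows that
\[
\tilde\E[\Upsilon^2\mid\theta,u]\leq C(1+N^2\gamma^4).
\]
Given $\theta$, the variables $G_i=\Phi_i'(u_i)$ are independent with densities at most $C$. The formula for the volume of a ball then gives $\PP(|\bar G|\leq tN^{1/2})\leq(Ct)^N$. Since $N\geq9$, and $G_0\sim N(0,1/\kappa)$ is independent of $\bar G$, we get $\E[N^4\gamma^8]\leq C$. The Cauchy--Schwarz inequality and the moment bounds in Step 1 now prove \eqref{eq:aim}.

\medskip
\emph{Step 3: the ratio is spread out.}
Let $\HH=e^{\rho/2}\PP$. This measure has mass at most one, because $e^\rho\Gamma\leq\Gamma^\sw$. The factor $\int e^{\Phi_\theta}$ in the density of $\theta$ cancels the normalizing constant of $\pi$. So $\HH$ is a constant multiple of
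\begin{equation}\label{eq:H}
p(\theta)\,e^{\{\phi(x)+\phi(y)+\lambda(\hat x,v,\hat y,w)\}/2}\,d\theta\,dO\,\nu(m)dm\,dx\,\mu(\hat x;dv)\,Q^1(\hat x,v;dy)\,Q^2(\hat x,v,\hat y;dw).
\end{equation}
Work on the event $h>0$. Let $s(t)=\min(M|t|^3,t^2)$, and let $\beta$ be the array whose $i$th row is the vector $\beta(u_i,u_i')$ of Lemma~\ref{lem:invisible}. It depends only on $(O,m,x,y)$. Replacing $\theta$ by $\theta+t\beta$ leaves $\hat x$, $\hat y$ and $\phi(x)+\phi(y)$ unchanged, and adds $tS$ to $\rho$, where
\begin{equation}\label{eq:S}
S=\frac1{32K}\sum_{i=1}^Ns(d_i)\geq\frac{c\,n\,s(h)}{K}.
\end{equation}
The inequality holds because the coordinates with $|d_i|\geq h/2$ carry at least three quarters of $|\bar d|^2$.

Write $\theta=\theta^\perp+t\beta$ with $\theta^\perp$ orthogonal to $\beta$, and let $\mathcal G$ be the $\sigma$-field generated by $(\theta^\perp,O,m,z,z')$. We claim that under $\HH$ the conditional density $q$ of $t$ given $\mathcal G$ is proportional to $p(\theta^\perp+t\beta)$. This requires no regularity of the kernels, as the following use of Fubini's theorem shows. Fix $(O,m,x)$. The map $\theta\mapsto\nabla\phi(x)$ is affine. The kernels $\mu$ and $Q^1$ do not depend on the component of $\theta$ in the null space of its linear part, so the integral over that component can be moved inside the integrals over $v$ and $y$. Once $y$ is fixed, $\beta$ is a fixed element of the null space, and $Q^2$ is constant in the direction $\beta$. The integral in that direction can therefore be done innermost. In it, the only factor of \eqref{eq:H} that varies is $p$. This proves the claim.

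The density $q$ is smooth and has compact support. Its Fisher information is therefore
\[
\int\frac{(q')^2}{q}=-\int q\,(\log q)''=\bar I,\qquad\text{where}\quad\bar I=\HH[I\mid\mathcal G],\quad I=\sum_{ij}\beta_{ij}^2\,\chi(\theta_{ij}).
\]
Hence $\sup q\leq\frac12\int|q'|\leq\frac12\bar I^{1/2}$, and the conditional density of $\rho$ is at most $\bar I^{1/2}/(2S)$. For any $\mathcal G$-measurable $\varepsilon>0$, splitting at $|\rho|=\varepsilon$ gives
\begin{equation}\label{eq:anti}
\HH\left[\frac1{|\rho|+1/T}\,\Big|\,\mathcal G\right]\leq\frac1\varepsilon+\frac{\bar I^{1/2}}{S}\log(1+T\varepsilon).
\end{equation}

\medskip
\emph{Step 4: all step sizes.} We show that
\begin{equation}\label{eq:allscales}
h^2\,\HH\left[\frac1{|\rho|+1/T}\,\Big|\,\mathcal G\right]\leq CK^{5/2}\,T_*h_*^2\,(1+h)\left(1+\frac{\bar I}{nK}\right).
\end{equation}
If $h<h_*$, the left-hand side is at most $Th^2\leq T_*h_*^2$. Suppose then that $a=h/h_*\geq1$, and take $\varepsilon=n^{1/2}s(h)$. By \eqref{eq:scales} we have $Mh_*\leq1$ and $n^{1/2}Mh_*^3=1/T_*$. Consequently
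\[
T\varepsilon\leq a^3,\qquad h^2/\varepsilon=T_*h_*^2\max(1/a,Mh_*).
\]
By \eqref{eq:S}, $\bar I^{1/2}/S\leq CK^{3/2}\{1+\bar I/(nK)\}/\varepsilon$. In view of \eqref{eq:anti}, it remains to bound $\max(1/a,Mh_*)\log(1+a^3)$ by $CK(1+h)$. The quantity $a^{-1}\log(1+a^3)$ is bounded, and
\[
Mh_*\log(1+a^3)\leq3Mh_*\left\{\log\Big(1+\frac1{Mh_*}\Big)+\log(1+Mh)\right\}\leq3+3\log(1+Mh)\leq CK(1+h).
\]
This proves \eqref{eq:allscales}.

\medskip
\emph{Step 5: conclusion.}
The variables $\Upsilon$ and $h$ are $\mathcal G$-measurable, and $T_*h_*^2/\kappa=1/T_*$. By \eqref{eq:allscales}, the left-hand side of \eqref{eq:hard} is at most
\[
\frac{CK^{5/2}}{T_*}\int\Upsilon\,(1+h)\left(1+\frac{I}{nK}\right)d\HH .
\]
Lemma~\ref{lem:invisible} gives $I/K\leq C\sum_i(1+|u_i|)^8(1+|u_i'|)^8\chi_i$. By the inequality of arithmetic and geometric means, $1+I/(nK)\leq CYB(u')$. Also $1+h\leq CYB(u')$. The last integral is therefore at most a constant times
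\[
\E\left[\Upsilon Y^2B(u')^2e^{\rho/2}\right]\leq\E[\Upsilon^2Y^4]^{1/2}\ \E[B(u')^4e^\rho]^{1/2}.
\]
The first factor is bounded by \eqref{eq:aim}. Since $e^\rho\Gamma\leq\Gamma^\sw$ for each target, the second is at most $\E[B(u)^4]^{1/2}\leq C$.
\end{proof}

\subsection{Section \ref{sec:upper}}

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$ or $L^2(\Pi)$, where $\Pi=\pi\otimes N(0,I)$. Vectors and matrices carry the Euclidean and Frobenius norms. Let $\cL=\Delta+\nabla\phi\cdot\nabla$ and $P_t=e^{t\cL}$. We use three standard facts about smooth strongly concave $\phi$; see \cite[Sections 3.2, 4.8 and 5.6]{bgl} and \cite{wang}. First, $\cL$ is essentially self-adjoint on $C_c^\infty$ and has a spectral gap, so $\cL C_c^\infty$ is dense among the centred functions in $L^2(\pi)$. The other two are the gradient bound and Wang's Harnack inequality,
\begin{equation}\label{eq:harnack}
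|\nabla P_tg|\leq P_t|\nabla g|,\qquad P_t|g|(y)\leq\{P_t(g^2)(x)\}^{1/2}\exp\{|x-y|^2/(4t)\},
\end{equation}
valid for $g\in C_c^\infty$ and for bounded measurable $g$ respectively.

Let $(x_t,v_t)$ be the Hamiltonian flow $\dot x_t=v_t$, $\dot v_t=\nabla\phi(x_t)$ started at $(x,v)$. It preserves $\Pi$ and has generator $\cH=v\cdot\nabla_x+\nabla\phi\cdot\nabla_v$. For a vector field $b$ write $\dv b=\operatorname{div}b+b\cdot\nabla\phi$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $M>(\kappa n)^{1/2}$, case (i) of Lemma~\ref{lem:leap} applies to $h=\delta h_*$. Otherwise case (ii) applies. With $\varepsilon$ as in that lemma, in both cases
\begin{equation}\label{eq:small}
h\leq1,\qquad h^2n^{1/2}\leq\delta^2,\qquad\varepsilon\leq\delta^2,\qquad\kappa^{1/2}\varepsilon\leq\delta h .
\end{equation}
In Steps 1--3, let $Z_j=(X_j,V_j)$, $j\geq0$, be the stationary chain obtained by repeating the inner loop of Algorithm~\ref{alg} indefinitely. Fix a bounded $f$ with $\pi(f)=0$, and put
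\[
D_j=\tfrac12\E\left[\{f(X_j)-f(X_0)\}^2\right],\qquad\bar D=\frac1J\sum_{j=1}^JD_j .
\]
We shall prove that
\begin{equation}\label{eq:wpi}
\|f\|^2\leq C\left(\bar D+\delta^2\|f\|_\infty^2\right).
\end{equation}

\emph{Step 1: short distances.}
Let $\tau=h^2/2$ and $\mathcal E=\langle f,f-P_\tau f\rangle$. The point $y$ in \eqref{eq:leap} is one Euler step of length $\tau$ for the diffusion $L_t$ with generator $\cL$. In stationarity $\E|L_t-L_0|^2\leq2nt$, by the spectral theorem applied to each coordinate. By Girsanov's theorem, the Kullback--Leibler divergence of the law of $(L_0,L_\tau)$ from that of $(x,y)$ is at most
\[
\frac14\int_0^\tau\E|\nabla\phi(L_t)-\nabla\phi(L_0)|^2\,dt\leq n\tau^2/4 .
\]
The rejection probability is at most $\E|\rho|\leq C\varepsilon$. Pinsker's inequality and \eqref{eq:small} then give $\mathcal E\leq D_1+C\delta^2\|f\|_\infty^2$. By stationarity and the triangle inequality, $D_1\leq2(D_{j-1}+D_j)$ for each $j\geq1$, so $D_1\leq4\bar D$. Thus
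\begin{equation}\label{eq:E}
\mathcal E\leq4\bar D+C\delta^2\|f\|_\infty^2 .
\end{equation}
The spectral theorem also gives
\begin{equation}\label{eq:spec}
\|f-P_\tau f\|^2\leq\mathcal E,\qquad\tau\|\nabla P_\tau f\|^2\leq\mathcal E .
\end{equation}
Since the Hamiltonian flow preserves $\Pi$, it follows that for $0\leq t\leq h$
\begin{equation}\label{eq:short}
\|f(x_t)-f(x)\|\leq2\|f-P_\tau f\|+h\|\nabla P_\tau f\|\leq C\mathcal E^{1/2}.
\end{equation}

\medskip
\emph{Step 2: a test function for the exact flow.}
Take $\psi\in C_c^\infty$ with $\|\cL\psi\|=1$. Lemma~\ref{lem:bochner} applied to $\nabla\psi$ gives
\[
\|\nabla^2\psi\|^2-\E[\nabla\psi\cdot\nabla^2\phi\,\nabla\psi]=1 .
\]
Hence $\|\nabla^2\psi\|\leq1$ and $\|\nabla\psi\|\leq\kappa^{1/2}$. Let $b=P_\tau\nabla\psi$, with $P_\tau$ acting on each component, and let $B(x,v)=b(x)\cdot v$. The field $b$ is smooth, bounded and Lipschitz. By the spectral theorem,
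\[
\|B\|=\|b\|\leq\kappa^{1/2},\qquad\|\nabla b\|\leq1,\qquad\|b-\nabla\psi\|^2\leq\tau .
\]
In particular $-\E[b\cdot\nabla^2\phi\,b]\leq2+2\tau$, so Lemma~\ref{lem:bochner} gives $\|\dv b\|\leq\|\cH B\|\leq C$. Integrating by parts,
\[
\langle f,\cH B\rangle-\langle f,\cL\psi\rangle=\langle f-P_\tau f,\ \dv b-\cL\psi\rangle-\langle\nabla P_\tau f,\ b-\nabla\psi\rangle ,
\]
which is at most $C\mathcal E^{1/2}$ in absolute value by \eqref{eq:spec}. Define
\[
A(x,v)=\frac{B(x_h,v_h)-B(x,v)}h=\frac1h\int_0^h\cH B(x_t,v_t)\,dt .
\]
Using \eqref{eq:short} to replace $f(x)$ by $f(x_t)$ inside the integral, we conclude that
\begin{equation}\label{eq:A}
\|A\|\leq C,\qquad|\langle f,A\rangle-\langle f,\cL\psi\rangle|\leq C\mathcal E^{1/2}.
\end{equation}

\medskip
\emph{Step 3: passing to the algorithm.}
Let $e_x=y-x_h$, $e_v=w-v_h$ and $R=\exp\{|e_x|^2/(2h^2)\}$. We have
\[
B(y,w)-B(x_h,v_h)=\{b(y)-b(x_h)\}\cdot v_h+b(y)\cdot e_v .
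\]
For fixed $v_h$ the function $b\cdot v_h$ equals $P_\tau(\nabla\psi\cdot v_h)$. Applying \eqref{eq:harnack} along the segment from $x_h$ to $y$ gives
\[
|B(y,w)-B(x_h,v_h)|\leq R|e_x|\,\{P_\tau(|\nabla^2\psi\,v_h|^2)(x_h)\}^{1/2}+R|e_v|\,\{P_\tau(|\nabla\psi|^2)(x_h)\}^{1/2}.
\]
Since $(x_h,v_h)\sim\Pi$, the two expressions in braces have means $\|\nabla^2\psi\|^2\leq1$ and $\|\nabla\psi\|^2\leq\kappa$. H\"older's inequality and Lemma~\ref{lem:leap} yield
\[
\E|B(y,w)-B(x_h,v_h)|\leq C\kappa^{1/2}\varepsilon .
\]
Given $(x,v)$, a rejection has probability at most $|\rho|$ and leads to $(x,-v)$. The Cauchy--Schwarz inequality bounds its contribution:
\[
\E\big[|\rho|\,|B(x,-v)-B(x_h,v_h)|\big]\leq2\|\rho\|\,\|B\|\leq C\kappa^{1/2}\varepsilon .
\]
By \eqref{eq:small} and stationarity we therefore have, for every $j$,
\[
\E|B(Z_{j+1})-B(Z_j)-hA(Z_j)|\leq C\delta h .
\]
Multiply the expression inside the absolute value by $f(X_0)$ and sum over $j=1,\dots,J$. The terms involving $B$ telescope, and $Jh\geq4\kappa^{1/2}$, so
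\[
\Big|\frac1J\sum_{j=1}^J\E[f(X_0)A(Z_j)]\Big|\leq\frac{2\|f\|\,\|B\|}{Jh}+C\delta\|f\|_\infty\leq\frac{\|f\|}2+C\delta\|f\|_\infty .
\]
On the other hand $|\E[f(X_0)A(Z_j)]-\langle f,A\rangle|\leq(2D_j)^{1/2}\|A\|$. Together with \eqref{eq:E} and \eqref{eq:A}, this gives
\[
|\langle f,\cL\psi\rangle|\leq\tfrac12\|f\|+C\left(\bar D^{1/2}+\delta\|f\|_\infty\right).
\]
The supremum of the left-hand side over $\psi$ is $\|f\|$, and \eqref{eq:wpi} follows.

\medskip
\emph{Step 4: iterating blocks.}
Let $U$ be the Markov operator of one inner step and let $F$ be the momentum flip. Since $U$ is the product of a reversible kernel and $F$, its adjoint is $FUF$. Functions of $x$ are fixed by $F$, so the law of $(X_0,X_j)$ is symmetric for each $j$. The position kernel $\cK$ of one block is therefore $\pi$-reversible. It is positive semidefinite because $\ell=0$ with probability $1/2$, and $\langle f,f-\cK f\rangle=\bar D/2$. By \eqref{eq:wpi},
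\[
\|\cK f\|^2\leq\langle f,\cK f\rangle\leq(1-c)\|f\|^2+\delta^2\|f\|_\infty^2 .
\]
The function $\cK f$ is centred and $\|\cK f\|_\infty\leq\|f\|_\infty$. Iteration gives $\|\cK^kf\|^2\leq\{(1-c)^k+\delta^2/c\}\|f\|_\infty^2$. Finally let $1+f$ be the density of $X_0$ with respect to $\pi$. Then $\|f\|_\infty\leq\Lambda$, and the total variation distance after $k$ blocks is at most $\|\cK^kf\|/2$.
\end{proof}

\section{Technical results}

\begin{lemma}\label{lem:invisible}
Let $e_j$ be the functions in \eqref{eq:dict}, and let $s(t)=\min(M|t|^3,t^2)$. There is a Borel map $(a,b)\mapsto\beta(a,b)\in\R^{2K+6}$, with $\max_j|\beta_j|\leq C(1+|a|+|b|)^4$, such that $q=\sum_j\beta_je_j$ satisfies
\[
q'(a)=q'(b)=0,\qquad q(a)+q(b)=0,\qquad q(b)-q(a)=s(b-a).
\]
\end{lemma}

\begin{proof}
Let $d=b-a$, and take $\beta=0$ if $d=0$. Otherwise we construct $q_0$ satisfying the first two conditions and multiply it by $s(d)/\{q_0(b)-q_0(a)\}$.

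Suppose that $|d|\leq1$. Let $\omega$ be the largest element of $\{1,2,4,\dots,2^{K-1}\}$ with $\omega|d|\leq1$. Then $\omega|d|\geq\frac12\min(M|d|,1)$. With $\vartheta=\omega d/2$ and $t_0=(a+b)/2$, put
\[
q_0(t)=\omega^{-2}\left[\cos\vartheta\,\sin\{2\omega(t-t_0)\}-2\cos2\vartheta\,\sin\{\omega(t-t_0)\}\right].
\]
This is a combination of the $e_j$ with coefficients at most $4$ in absolute value. It is odd about $t_0$, its derivative vanishes at $a$ and $b$, and
\[
|q_0(b)-q_0(a)|=4\omega^{-2}|\sin\vartheta|^3\geq c\,\omega|d|^3\geq c\,s(d).
\]

Suppose that $|d|>1$, and let $D=1+|a|+|b|$. Let $q_0$ be $\zeta$ minus the quadratic polynomial that makes $q_0'(a)=q_0'(b)=0$ and $q_0(a)+q_0(b)=0$. Since $|\zeta''|\leq\pi/2$, the coefficients of this polynomial are at most $CD^2$. We have $\zeta'''(t)=1/(1+t^2)\geq D^{-2}$ between $a$ and $b$. The error formula for the trapezoidal rule gives
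\[
|q_0(b)-q_0(a)|=\frac12\left|\int_a^b(t-a)(b-t)\zeta'''(t)\,dt\right|\geq\frac{|d|^3}{12D^2}\geq\frac{s(d)}{12D^2}.\qedhere
\]
\end{proof}

The next lemma is a form of Bochner's identity.

\begin{lemma}\label{lem:bochner}
Let $\phi\in\cF(n,\kappa,\infty)$, let $b$ be a smooth Lipschitz vector field, and let $B(x,v)=b(x)\cdot v$. Then $\E[\cH B\mid x]=\dv b$ under $\Pi$, and
\[
\|\dv b\|^2=\E\left[\operatorname{tr}\{(\nabla b)^2\}-b\cdot\nabla^2\phi\,b\right],\qquad\|\cH B\|^2\leq3\|\nabla b\|^2-\E[b\cdot\nabla^2\phi\,b].
\]
\end{lemma}

\begin{proof}
For compactly supported $b$, integration by parts gives
\[
\|\dv b\|^2=-\sum_{i,j}\E\left[b_i\,(\partial_j+\partial_j\phi)\,\partial_ib_j+b_ib_j\,\partial_i\partial_j\phi\right].
\]
A second integration by parts proves the identity. The general case follows by applying a smooth cutoff, since $\pi$ has all moments. Finally, given $x$, the variable $\cH B=v\cdot(\nabla b)v+b\cdot\nabla\phi$ has mean $\dv b$ and variance at most $2\|\nabla b(x)\|_{\mathrm F}^2$.
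\end{proof}

\begin{lemma}\label{lem:leap}
Let $\phi\in\cF(n,\kappa,M)$ and $(x,v)\sim\Pi$. Let $(y,w)$ and $\rho$ be as in Algorithm~\ref{alg}, and put $e_x=y-x_h$ and $e_v=w-v_h$. Suppose that either
\begin{enumerate}[(i)]
\item $hn^{1/2}\leq1$ and $\varepsilon=h^2n^{1/2}$, or
\item $Mh^2n^{1/2}\leq1$ and $\varepsilon=Mh^3n^{1/2}$.
\end{enumerate}
Then $\E[|e_x|^4+|e_v|^4]\leq C\varepsilon^4$, $\E\exp(2|e_x|^2/h^2)\leq C$ and $\E[\rho^2]\leq C\varepsilon^2$.
\end{lemma}

\begin{proof}
In both cases $h^4n\leq1$ and $h^3n^{1/2}\leq\varepsilon\leq1$. Write $\mathcal O(r)$ for a random quantity whose $L^p$ norm is at most $C_pr$ for each finite $p$, uniformly in $t\in[0,h]$. Let $G_t=\nabla\phi(x_t)$, so that
\[
\dot G_t=\nabla^2\phi(x_t)v_t,\qquad\ddot G_t=\nabla^3\phi(x_t)[v_t,v_t]+\nabla^2\phi(x_t)G_t .
\]
Exponentiating and integrating the inequality $\phi(x+u)\geq\phi(x)+u\cdot\nabla\phi(x)-|u|^2/2$ gives $\E e^{u\cdot G_t}\leq e^{|u|^2/2}$. Hence $v_t$, $G_t$ and $\dot G_t$ are all $\mathcal O(n^{1/2})$.

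Put $a(t)=(h-t)^2/2$. All integrals below are over $t\in[0,h]$. Taylor's formula gives
\begin{equation}\label{eq:errors}
e_x=-\int a\,\dot G_t\,dt,\qquad e_v=\int(t-h/2)\,\dot G_t\,dt+\frac h2\{\nabla\phi(y)-G_h\}.
\end{equation}
Thus $e_x=\mathcal O(h^3n^{1/2})$. Since $|\dot G_t|\leq|v_t|$ and $\int a=h^3/6$, Jensen's inequality gives
\[
\E\exp(2|e_x|^2/h^2)\leq\E\exp(h^4|v|^2/18)\leq C .
\]
The exact flow conserves $\phi(x)-|v|^2/2$, so
\begin{equation}\label{eq:rho}
|\rho-(G_h\cdot e_x-v_h\cdot e_v)|\leq\tfrac12(|e_x|^2+|e_v|^2).
\end{equation}

\emph{Case (i).} By \eqref{eq:errors}, $e_v=\mathcal O(\varepsilon)$. Also $h^3n\leq\varepsilon$. Using $v_h-v_t=\mathcal O(hn^{1/2})$, $|G_t|^2-|G_0|^2=\mathcal O(hn)$ and $\int(t-h/2)\,dt=0$, we obtain from \eqref{eq:rho} that
\[
\rho=-\int(t-h/2)\left(v_t\cdot\dot G_t+|G_t|^2\right)dt+\mathcal O(\varepsilon).
\]
The bracket equals $\cH B(x_t,v_t)$ for the field $b=\nabla\phi$. By Lemma~\ref{lem:bochner} its $L^2$ norm is at most $Cn^{1/2}$, which proves the claim.

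\emph{Case (ii).} The Frobenius condition implies $\|\nabla^3\phi\|_{\mathrm F}^2\leq nM^2$ and $|\nabla\Delta\phi|^2\leq nM^2$ at every point. For fixed $x$, the Gaussian moment formula gives
\begin{align*}
\E|\nabla^3\phi[v,v]|^2&=|\nabla\Delta\phi|^2+2\|\nabla^3\phi\|_{\mathrm F}^2\leq3nM^2,\\
\E(\nabla^3\phi[v,v,v])^2&=9|\nabla\Delta\phi|^2+6\|\nabla^3\phi\|_{\mathrm F}^2\leq15nM^2 .
\end{align*}
The $L^p$ norms of a Gaussian polynomial of fixed degree are equivalent, with dimension-free constants. Hence
\begin{equation}\label{eq:moments}
\ddot G_t=\mathcal O(Mn^{1/2}),\qquad\|G_t\cdot\dot G_t\|\leq Cn^{1/2},\qquad\|v_t\cdot\ddot G_t\|\leq CMn^{1/2},
\end{equation}
where the last two bounds use the independence of $x_t$ and $v_t$. Let $k(t)=t(h-t)/2$. The integral in the formula for $e_v$ equals $\int k\,\ddot G_t\,dt$, so $e_v=\mathcal O(\varepsilon)$. Moreover
\[
\frac h2\,v_h\cdot\{\nabla\phi(y)-G_h\}=\frac h2\,\dot G_h\cdot e_x+\mathcal O(Mh^7n^{3/2}),
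\]
and $Mh^7n^{3/2}\leq\varepsilon$. So \eqref{eq:rho} becomes
\[
\rho=-\int a\,\Big(G_h-\frac h2\dot G_h\Big)\cdot\dot G_t\,dt-\int k\,v_h\cdot\ddot G_t\,dt+\mathcal O(\varepsilon).
\]
Substitute the expansions
\[
G_h-\frac h2\dot G_h=G_t+(h/2-t)\dot G_t+\mathcal O(Mh^2n^{1/2}),\qquad v_h=v_t+(h-t)G_t+\mathcal O(h^2n^{1/2}).
\]
Their remainders contribute $\mathcal O(Mh^5n)=\mathcal O(\varepsilon)$. Next use $(h-t)k(t)=ta(t)$ and $G_t\cdot\ddot G_t=\frac{d}{dt}(G_t\cdot\dot G_t)-|\dot G_t|^2$. Integrating by parts, and noting that $ta(t)$ vanishes at both endpoints, we arrive at
\[
\rho=-\int\left[\{a-(ta)'\}\,G_t\cdot\dot G_t+k\,v_t\cdot\ddot G_t\right]dt-\int a(t)\,(h/2-2t)\,|\dot G_t|^2\,dt+\mathcal O(\varepsilon).
\]
The first integral has $L^2$ norm at most $C\varepsilon$ by \eqref{eq:moments}. In the second, the weight integrates to $h^4/12-h^4/12=0$. We may therefore replace $|\dot G_t|^2$ by $|\dot G_t|^2-|\dot G_0|^2=\mathcal O(hMn)$. This shows that the second integral is $\mathcal O(Mh^5n)=\mathcal O(\varepsilon)$.
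\end{proof}

\end{document}
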